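\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Submodular Data Selection and Splitting\\ with Guarantees on Every Hidden Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A selected subset, or each part of a train/validation/test split, should represent every subpopulation of the data, including those that nobody has labeled. Let $f$ be a normalized monotone submodular function on $n$ points, and let the loss of a set $A$ on a slice $S$ be $\sum_{v\in S}f(v\mid A)$. For entropy, this is the Bayes log-loss on $S$ after training on $A$. We prove that for every budget $k=pn$, one set of $k$ points is competitive on all $2^n$ slices at once. Its loss on $S$ is at most $p/(p-q)$ times the expected loss of any sampling design that is told $S$, draws only from $S$, and includes each point with probability at most $q<p$. This factor is optimal as a function of $q/p$. Such a set is NP-hard to find, but a randomized polynomial-time algorithm attains the same factor against independent sampling at a given rate $q$.

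We then treat splits with prescribed sizes. A deterministic algorithm gives every part an additive guarantee on every slice, with a coefficient that exceeds the optimum by less than the number of parts. When singleton values are at most $1$, local search on a smoothed complement information objective gives every part a factor $1+\epsilon$, with error $\delta$ per point, for $q=\Theta(\epsilon p/\log(1/\delta))$. Here $p$ is the share of the smallest part. The logarithm is necessary for two equal parts, so serving a subset together with its complement is provably more costly than serving the subset alone.
\end{abstract}

\section{Introduction}

Datasets contain subpopulations, or \emph{slices}, that their labels do not reveal, and a model with good average performance can fail badly on one of them \cite{oakden}. When the slices are known, stratified sampling gives each its share of the budget. When they are hidden, a common remedy is to describe the redundancy in the data by a submodular function $f$ and to select or partition by optimizing it \cite{smi,wei}.

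Iyer \cite{csi} recently proposed maximizing the \emph{Complement Submodular Information} (CSI)
\[
I_f(A;V\setminus A)=f(A)+f(V\setminus A)-f(V)
\]
for this purpose. The hypothesis behind the proposal is that attending to both sides of a partition preserves coherent slices, rare or common, without slice labels and despite outliers. The evidence in \cite{csi} is experimental. Its theorems concern the value of the objective, which says little about an individual slice. Indeed, an exact CSI maximizer under a cardinality constraint can miss a cluster that contains most of the data (Proposition~\ref{prop:fail}).

We ask how much is lost by not knowing the slices. We assume nothing about their shape, so \emph{every} subset $S\subseteq V$ counts as a slice. The loss of $A$ on $S$ is the information in the points of $S$ that $A$ leaves unexplained,
\[
L(S,A)=\sum_{v\in S}f(v\mid A).
\]
We compare it with the loss of a competitor who is told $S$ and samples from $S$ at a given rate. There is a different competitor for each slice, and the slices overlap arbitrarily. Nevertheless, one set competes with all of them. The worst-case factor is no larger than it is for disjoint clusters of duplicate points.

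The closest earlier guarantees pay a logarithmic factor or control a different quantity. Sampling and packing theorems for matroids and polymatroids produce spanning sets at the cost of a logarithm of the rank \cite{karger,ccv,hedge}. Packing avoids this cost in matroids \cite{edmonds}, and it can be traded for a factor $d$ in integer polymatroids with singleton values at most $d$ \cite{packing}. Robust observation selection handles an explicit list of objectives with a logarithmically larger budget \cite{saturate}. Multi-group learning treats a distribution-free prediction problem, with bounds that grow with the complexity of the family of groups \cite{rothblum,tosh}. The idea of protecting all groups at once comes from proportional fairness in clustering and committee selection \cite{chen,jiang}. In particular, Jiang, Munagala and Wang \cite{jiang} obtain a $32$-approximately stable committee for arbitrary monotone preferences. Applied here, their theorem bounds how many points prefer a small alternative set. It does not bound how much those points lose, and it does not give a partition. We know of no earlier result that bounds the loss on all slices for a general $f$ without a logarithmic overhead.

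Our results hold for every normalized monotone submodular $f$.
\begin{itemize}
\item \textbf{Selection.} Some set of $k=pn$ points is within a factor $p/(p-q)$ of every rate-$q$ sampling design inside every slice, for all $q<p$ (Theorem~\ref{thm:select}). The factor is optimal as a function of $q/p$. Against independent sampling at a given rate, it is attained in randomized polynomial time (Theorem~\ref{thm:sweep}).

\item \textbf{Splitting.} For any sizes $k_1,\dots,k_m$, a deterministic algorithm finds a split with $L(S,A_j)\le L(S,T)+(n/k_j+m-1)f(T)$ for all $j$, $S$ and $T$ (Theorem~\ref{thm:split}). If singleton values are at most $1$, a randomized algorithm gives all parts a factor $1+\epsilon$ and error $\delta$ per point. This holds against designs of rate $\Theta(\epsilon p/\log(1/\delta))$, where $p=\min_j k_j/n$ (Theorem~\ref{thm:smooth}).

\item \textbf{The cost of the complement.} For two equal parts the factor $\log(1/\delta)$ is unavoidable, regardless of running time (Theorem~\ref{thm:lower}). A single set needs no additive error at all.
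\end{itemize}
Both splitting algorithms work with a multiway version of CSI, so they establish a precise form of the hypothesis of \cite{csi}. The change they make is to optimize over extra bins without size constraints and to impose the sizes afterwards.

\section{Preliminaries}

Let $V$ be a set of $n$ data points, contained in a finite set $\Omega$. Elements of $\Omega\setminus V$ are \emph{latent}: they can appear in a guarantee, but algorithms never query or select them. Throughout, $f:2^\Omega\to\mathbb{R}$ is normalized, monotone and submodular. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$, so that $f(v\mid Y)=0$ for $v\in Y$. We use two standard facts repeatedly:
\[
f(v\mid X)\ge f(v\mid Y)\ge0\quad\text{for }X\subseteq Y\text{ and all }v,
\qquad\qquad
f(X\mid Y)\le\sum_{v\in X}f(v\mid Y).
\]
Algorithms have a value oracle for $f$ on subsets of $V$, and real arithmetic has unit cost.

The random set $R_t(X)$ contains each element of $X$ independently with probability $t$. For a vector $\pi$ we write $\pi(X)=\sum_{v\in X}\pi_v$, and we put $(x)_+=\max(x,0)$ and $X-v=X\setminus\{v\}$. The \emph{multiway CSI} of a partition $X_1,\dots,X_M$ of $V$ is $\sum_c f(X_c)-f(V)$. This is the submodular total correlation of \cite{smi}, and for $M=2$ it is the objective of \cite{csi}.

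\section{Stratifying Sets}

\subsection{Definition}

\begin{definition}
A \emph{rate-$q$ design} for $S\subseteq V$ is a random set $T\subseteq S$ with $\Pr[v\in T]\le q$ for all $v\in S$. A set $A\subseteq V$ is \emph{$(q,\alpha,\delta)$-stratifying} if
\[
L(S,A)\le\alpha\,\E L(S,T)+\delta|S|
\]
for every $S\subseteq V$ and every rate-$q$ design $T$ for $S$.
\end{definition}

The basic design is $R_q(S)$, the portion of an independent stratified sample that falls in $S$. A design may also depend on $f$ in any way. For example, it may be a random fold of the best partition of $S$ into $\lceil 1/q\rceil$ folds. The design sees only points of $S$, whereas $A$ may use all of $V$. Every superset of a stratifying set is stratifying.

A bound on inclusion probabilities is needed, rather than just $|T|\le q|S|$. Otherwise a slice could consist of one unselected isolated point and many points of value zero, and the competitor could reach zero loss by picking that point.

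\subsection{Properties}

The first property expresses the symmetry of information. If $T$ explains many points that we add to a set, then those points teach the set about $T$, and there is only so much to learn.

\begin{proposition}\label{prop:chain}
Let $P_0,T\subseteq\Omega$, let $v_1,\dots,v_r\in V$, and put $P_i=P_0\cup\{v_1,\dots,v_i\}$. Then
\[
\sum_{i=1}^r\bigl(f(v_i\mid P_{i-1})-f(v_i\mid T)\bigr)_+\le f(T\mid P_0)-f(T\mid P_r)\le f(T\mid P_0).
\]
\end{proposition}

This is the chain rule for submodular mutual information \cite{smi}. A similar use of the chain rule underlies correlation rounding \cite{rt}.

The second property replaces the exponentially many slices by a single vector of prices.

\begin{proposition}\label{prop:price}
Let $p>0$, and suppose that $\pi\in\mathbb{R}_{\ge0}^V$ satisfies
\begin{equation}\label{eq:price}
p\sum_{v\in V}\bigl(\pi_v-f(v\mid T)\bigr)_+\le\pi(T)\qquad\text{for all }T\subseteq V.
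\end{equation}
Then every $A$ with $f(v\mid A)\le\pi_v$ for all $v\in V$ is $\bigl(q,\frac{p}{p-q},0\bigr)$-stratifying for all $0\le q<p$.
\end{proposition}

The number $\pi_v$ plays two roles: it bounds the loss of $v$, and it is the cost of sampling $v$. A rate-$q$ design for $S$ therefore spends at most a $q$ fraction of $\pi(S)$ in expectation, and \eqref{eq:price} limits what that spending can achieve. All proofs are in Appendix~\ref{app}.

\section{Instantiations of the Slice Loss}

Table~\ref{tab} lists the loss of a point $v\notin A$ for the families considered in \cite{csi} and for entropy. We use the monotone form of each family. Similarities $s_{ij}$ and features $x_{v\ell}$ are nonnegative, and $\rho_{iv}\in[0,1]$. The function $\psi$ is concave and nondecreasing with $\psi(0)=0$. Graph Cut has symmetric similarities and redundancy weight $0\le\mu\le1/2$. LogDet means $\log\det(I+\sigma^{-2}K_A)$ for a positive semidefinite kernel $K$.

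\begin{table}[h]
\centering
\caption{The loss of a point under common objectives.}
\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Objective} & $f(v\mid A)$\\
\midrule
Facility Location & $\sum_i\bigl(s_{iv}-\max_{a\in A}s_{ia}\bigr)_+$\\[2pt]
Graph Cut & $\sum_i s_{iv}-\mu s_{vv}-2\mu\sum_{a\in A}s_{av}$\\[2pt]
LogDet & $\log\bigl(1+\sigma^{-2}(K_{vv}-K_{vA}(K_A+\sigma^2I)^{-1}K_{Av})\bigr)$\\[2pt]
Probabilistic Set Cover & $\sum_i\rho_{iv}\prod_{a\in A}(1-\rho_{ia})$\\[2pt]
Saturated Coverage, Feature Based & $\sum_\ell\bigl[\psi(x_{v\ell}+\sum_{a\in A}x_{a\ell})-\psi(\sum_{a\in A}x_{a\ell})\bigr]$\\[2pt]
Entropy & $H(Y_v\mid Y_A)$\\
\bottomrule
\end{tabular}
\end{table}

For the coverage objectives, the loss is the part of a point's neighborhood or content that $A$ has not covered. For LogDet, it is an increasing function of the Gaussian process posterior variance. For entropy, take any joint distribution of finite-valued labels $(Y_v)_{v\in V}$. Then $L(S,A)$ is the expected total log-loss on $S$ of the Bayes predictor trained on the labels of $A$, so our theorems bound prediction loss under that model.

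\section{Optimization}

\subsection{Optimal Selection}

\begin{theorem}\label{thm:select}
Let $1\le k<n$ and $p=k/n$. There is a set $A\subseteq V$ with $|A|=k$ such that
\begin{equation}\label{eq:main}
L(S,A)\le\frac{p}{p-q}\,\E L(S,T)
\end{equation}
for every $S\subseteq V$, every $0\le q<p$ and every rate-$q$ design $T$ for $S$. There is also a random set that contains each point with probability exactly $p$, and all of whose realizations satisfy these inequalities.
\end{theorem}

For instance, one set containing $10\%$ of the data has at most twice the expected loss of the best $5\%$ design on every slice. Adding arbitrary outliers to $V$ changes the guarantee for a clean slice only through the ratio $k/n$. The random version also selects outliers no more often than other points.

The proof takes $\pi$ to be a dual solution of the linear program that defines the concave closure of $f$ \cite{ccpv} at $(p,\dots,p)$. Reading such a dual as market prices is classical \cite{bm}. The new step is to show that these prices satisfy \eqref{eq:price}.

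\subsection{Efficient Selection}

The set in Theorem~\ref{thm:select} is NP-hard to find (Proposition~\ref{prop:np}). Against independent sampling, the same factor has a simple algorithm. Given $0\le q<p$ and a failure probability $\eta\in(0,1)$, put
\[
h=\lceil 2n\ln(3n/\eta)\rceil,\qquad M=4nh,\qquad r=\lceil(p-q)M\rceil.
\]
The algorithm maintains $M$ candidate sets $P_1,\dots,P_M$. A \emph{sweep of width $b$} visits the points of $V$ in turn. It adds the current point $v$ to the $b$ candidates in which $f(v\mid P_c)$ is largest. Ties are broken arbitrarily, and a chosen candidate may already contain $v$.
\begin{enumerate}
\item Initialize $P_1,\dots,P_M$ as independent copies of $R_q(V)$.
\item Perform a sweep of width $h$, and then a sweep of width $r$.
\item Return a smallest candidate, padded to size $k$. Fail if it has more than $k$ points.
\end{enumerate}

\begin{theorem}\label{thm:sweep}
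The algorithm makes $O(n^3\log(n/\eta))$ queries. With probability at least $1-\eta$, it returns a set $A$ of size $k$ such that, simultaneously for all $S\subseteq V$,
\[
L(S,A)\le\frac{p}{p-q}\,\E L(S,R_q(S)).
\]
\end{theorem}

Neither the guarantee nor the number of queries depends on the range of values of $f$.

\subsection{Greedy Splitting with Prescribed Sizes}

We next require a guarantee for every part of a split. Let $1\le k_1\le\dots\le k_m$ be integers with sum $n$, and put
\[
M_j=\Bigl\lfloor\frac{n}{k_j+1}\Bigr\rfloor+m-j+1.
\]
The algorithm keeps ordered \emph{bins}, each open or closed. To \emph{insert} $v$ is to append it to an open bin $X$ that maximizes $f(v\mid X)$. This is the greedy rule for multiway CSI, familiar from submodular welfare \cite{lln} and similar in spirit to the forest decomposition of \cite{ni}.
\begin{enumerate}
\item Open $M_1$ empty bins and insert all points, one at a time.
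\item For $j=1,\dots,m$: while more than $M_j$ bins are open, delete an open bin and reinsert its points. Then close a smallest open bin and call it $C_j$.
\item Distribute the remaining points arbitrarily so that $C_j$ grows to a set $A_j$ of size $k_j$.
\end{enumerate}

\begin{theorem}\label{thm:split}
The algorithm makes $O(n(n/k_1+m)^2)$ queries and returns a partition with $|A_j|=k_j$. For every $j$, every $S\subseteq V$ and every $T\subseteq\Omega$,
\[
L(S,A_j)\le L(S,T)+\kappa_j f(T),
\qquad\text{where }\ \kappa_j=\Bigl\lfloor\frac{n}{k_j+1}\Bigr\rfloor+m-1.
\]
\end{theorem}

Here $T$ may contain points outside $S$ as well as latent elements. Taking $f$ to be entropy and $T$ to be one latent variable gives the following.

\begin{corollary}
Let $(Y_v)_{v\in V}$ be finite-valued labels, and apply Theorem~\ref{thm:split} to their entropy. For every part $A_j$, every nonempty slice $S$, and every finite-valued $W$ jointly distributed with the labels,
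\[
\frac1{|S|}\sum_{v\in S}H(Y_v\mid Y_{A_j})\le\frac1{|S|}\sum_{v\in S}H(Y_v\mid W)+\frac{\kappa_jH(W)}{|S|}.
\]
\end{corollary}

In an $80/10/10$ split, the three coefficients are at most $3$, $11$ and $11$. Each part thus predicts a slice nearly as well as its hidden parameter $W$ would, once $|S|$ is a large multiple of $H(W)$. The required slice size does not grow with $n$.

\subsection{Splitting by Smoothed Complement Information}

Suppose that $f(v)\le1$ for all $v\in V$. Then Theorem~\ref{thm:split} makes $A_j$ a $(q,1,\kappa_jq)$-stratifying set, so its error decreases linearly with $q$. We can make the error exponentially small by allowing a factor $1+\epsilon$. For $\lambda>0$ define
\[
w(t)=\frac{\lambda e^{\lambda t}}{e^\lambda-1},
\qquad
\tilde f(X)=\int_0^1\frac{w(t)}{t}\,\E f(R_t(X))\,dt .
\]
Potentials of this form come from the non-oblivious local search of Filmus and Ward \cite{fw}. We partition $V$ into $M_1$ bins and move single points between bins until the multiway CSI of $\tilde f$ is approximately locally optimal. We then keep the $m$ smallest bins and pad them to the required sizes.

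\begin{theorem}\label{thm:smooth}
Suppose that $f(v)\le1$ for all $v\in V$. Let $1\le k_1\le\dots\le k_m$ be integers with sum $n$, let $p=k_1/n$, and let $\delta,\eta\in(0,1)$. In time polynomial in $n$, $1/\delta$ and $\log(1/\eta)$, a randomized algorithm finds a partition with $|A_j|=k_j$ for which the following holds with probability at least $1-\eta$. Every part is $(q,1+\epsilon,\delta)$-stratifying for all $\epsilon\in(0,1]$ and all
\[
0\le q\le\frac{\epsilon\,p}{4\ln(1+2/\delta)} .
\]
\end{theorem}

If each point carries some noise of its own, the additive term can be absorbed. Suppose that $f(v\mid V-v)\ge\gamma>0$ for all $v$. Then $\E L(S,T)\ge(1-q)\gamma|S|\ge\gamma|S|/2$, and choosing $\delta=\epsilon\gamma/2$ makes every part $(q,1+2\epsilon,0)$-stratifying.

\section{Lower Bounds}

All examples in this section are weighted Set Cover functions.

\subsection{Tightness of the Constants}

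\begin{proposition}\label{prop:tight}
Let $1\le k<n$, $s=\lfloor n/(k+1)\rfloor$ and $0\le q<k/n$. There is a function $f$ such that every set $A$ of size $k$ has a slice $S$ with $L(S,A)=s$ and the following properties.
\begin{enumerate}
\item[(a)] Some rate-$q$ design $T$ for $S$ has $\E L(S,T)=(1-qs)s$.
\item[(b)] $\E L(S,R_q(S))=(1-q)^s s$.
\item[(c)] Some $T\subseteq S$ has $f(T)=1$ and $L(S,T)=0$.
\end{enumerate}
\end{proposition}

Fix $s$ and $\theta=q/p<1$, take $n=s(k+1)$, and let $k\to\infty$. Then $qs\to\theta$. By (a), the factor $1/(1-\theta)$ in Theorem~\ref{thm:select} cannot be improved. By (b), even independent sampling forces a factor of at least $e^\theta$, which matches Theorem~\ref{thm:sweep} to first order in $\theta$. By (c), the coefficient $\kappa_j$ in Theorem~\ref{thm:split} is within $m-1$ of the best possible.

\begin{proposition}\label{prop:np}
Finding a set of size $k$ that satisfies all the inequalities \eqref{eq:main} is NP-hard.
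\end{proposition}

\subsection{Random Sampling and Direct Maximization}

Neither of the usual approaches has a constant-factor guarantee at a constant ratio $q/p$.

\begin{proposition}\label{prop:fail}
Let $0<q<1$.
\begin{enumerate}
\item[(a)] For $0<p\le1/2$ and $N\ge8$, there is an instance with $N\lfloor\ln N/(4p)\rfloor$ points on which, with probability at least $1-e^{-\sqrt N}$, the set $A=R_p(V)$ has a slice with
\[
L(S,A)\ge e^{-1}N^{q/(4p)}\,\E L(S,R_q(S))>0.
\]
\item[(b)] For $n\ge2k+2$, there is an instance with a slice $S$ of $n-2k$ points on which every maximizer of $f(A)$ or of $I_f(A;V\setminus A)$ subject to $|A|\le k$ has
\[
L(S,A)=(1-q)^{-(n-2k)}\,\E L(S,R_q(S))>0.
\]
\end{enumerate}
\end{proposition}

For fixed $p$, a random sample can therefore guarantee a constant factor only when $q=O(p/\log n)$.

\subsection{The Cost of Serving Both Sides}

\begin{theorem}\label{thm:lower}
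For every integer $d\ge2$ there is an instance with $n=d(d+1)/2$ and $f(V)=1$, and a rate-$(2/d)$ design $T$ for $V$, such that $\E L(V,T)=0$ while every $A\subseteq V$ satisfies
\[
\max\{L(V,A),\,L(V,V\setminus A)\}\ge4^{-d}d^{-3-\log_2d}\,n.
\]
\end{theorem}

If both sides of a split of this instance are $(q,\alpha,\delta)$-stratifying with $q=2/d$, then $\delta\ge2^{-O(1/q)}$, however large $\alpha$ is. For two equal parts and constant $\epsilon$, the rate $\Theta(1/\log(1/\delta))$ in Theorem~\ref{thm:smooth} is therefore optimal up to a constant. In contrast, Theorem~\ref{thm:select} gives a single half with $\delta=0$ at every rate below $1/2$.

\section{Conclusion}

For the loss induced by a normalized monotone submodular function, not knowing the slices costs a factor of $1/(1-q/p)$ in the worst case, independently of the size of the dataset. Multiway complement information extends slice guarantees to all parts of a split, with an additive error that cannot be removed in general. These results concern the loss defined by $f$, so their practical value depends on how well $f$ models the task.

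Two questions remain open. Can both sides of a split attain a constant factor with $\delta=0$ against independent sampling at a constant rate? And can the multiplicative guarantee of Theorem~\ref{thm:smooth} use each part's own share $k_j/n$ in place of the smallest share?

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:chain}}

\begin{proof}
Expanding both sides shows that
\[
f(T\mid P_{i-1})-f(T\mid P_i)=f(v_i\mid P_{i-1})-f(v_i\mid P_{i-1}\cup T).
\]
The last term is at most $f(v_i\mid P_{i-1})$ and at most $f(v_i\mid T)$. The right side is therefore at least $(f(v_i\mid P_{i-1})-f(v_i\mid T))_+$. Sum over $i$ and use $f(T\mid P_r)\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:price}}

\begin{proof}
For any $S$ and $T$, inequality \eqref{eq:price} gives $p\,(\pi(S)-L(S,T))\le\pi(T)$. If $T$ is a rate-$q$ design for $S$, then $\E\pi(T)\le q\,\pi(S)$. Hence $(p-q)\pi(S)\le p\,\E L(S,T)$. Finally, $L(S,A)\le\pi(S)$.
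\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}

\begin{proof}
Consider the linear program over distributions $\nu$ on subsets $P\subseteq V$:
\[
\text{maximize }\ \E_{P\sim\nu}f(P)\qquad\text{subject to }\ \Pr_{P\sim\nu}[v\in P]\le p\quad(v\in V).
\]
It is feasible and bounded. Its dual minimizes $p\,\pi(V)+\max_{P\subseteq V}(f(P)-\pi(P))$ over $\pi\ge0$. Let $\nu$ and $\pi$ be optimal. Complementary slackness gives:
\begin{enumerate}
\item[(i)] every $P$ in the support of $\nu$ maximizes $f(P)-\pi(P)$;
\item[(ii)] $\Pr[v\in P]=p$ whenever $\pi_v>0$.
\end{enumerate}

Let $P$ be in the support. Comparing $P$ with $P\cup\{v\}$ in (i) gives $f(v\mid P)\le\pi_v$ for $v\notin P$. This also holds for $v\in P$, where the left side is zero.

We now verify \eqref{eq:price}. Fix $T\subseteq V$, and put
\[
U=\{v\in V:\pi_v>f(v\mid T)\},\qquad P'=(P\setminus U)\cup T.
\]
Since $T\subseteq P'$ and $P'\cup(P\cap U)=P\cup T$,
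\[
f(P)\le f(P\cup T)\le f(P')+\sum_{v\in P\cap U}f(v\mid T).
\]
Since $\pi\ge0$, we also have $\pi(P')\le\pi(P)-\pi(P\cap U)+\pi(T)$. Substituting both bounds into $f(P')-\pi(P')\le f(P)-\pi(P)$ yields
\[
\sum_{v\in P\cap U}\bigl(\pi_v-f(v\mid T)\bigr)\le\pi(T).
\]
The set $U$ does not depend on $P$, and all its points have positive price. Averaging over $P\sim\nu$ and using (ii) gives \eqref{eq:price}.

By Proposition~\ref{prop:price}, every set in the support satisfies \eqref{eq:main}, and so do its supersets. As $\E|P|\le pn=k$, some set in the support has at most $k$ points, and we pad it to size $k$. For the second statement, draw $P\sim\nu$ and add each absent point $v$ with probability $(p-p_v)/(1-p_v)$, where $p_v=\Pr[v\in P]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sweep}}

We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}. It states that the empirical distribution function of $M$ independent copies of a real random variable is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2M\gamma^2}$.

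\begin{proof}
Each sweep makes $O(nM)$ queries, which gives the query bound. Write $P_c^0$, $P_c^1$ and $P_c^2$ for candidate $c$ initially, after the first sweep and after the second sweep.

\emph{The good event.} Apply the inequality with $\gamma=h/M=1/(4n)$ to each of the $n$ variables $f(u\mid R_q(V))$. Except with probability $2ne^{-h/(2n)}\le2\eta/3$,
\begin{equation}\label{eq:dkw}
\bigl|\{c:f(u\mid P_c^0)>t\}\bigr|\le M\Pr[f(u\mid R_q(V))>t]+h\qquad\text{for all }u\in V,\ t\ge0.
\end{equation}
By Hoeffding's inequality, $\sum_c|P_c^0|\le M(qn+1/4)$, except with probability $e^{-M/(8n)}=e^{-h/2}\le\eta/3$. Assume that both events hold.

\emph{Size.} The average size of a final candidate is at most
\[
qn+\frac14+\frac{n(h+r)}{M}\le qn+\frac14+\frac14+(p-q)n+\frac nM\le k+\frac34.
\]
So a smallest candidate has at most $k$ points.

\emph{The first sweep.} Losses only decrease as candidates grow, and visiting $u$ sets its $h$ largest current losses to zero. By \eqref{eq:dkw}, at most $M\Pr[f(u\mid R_q(V))>t]$ candidates have $f(u\mid P_c^1)>t$. Integrating over $t\ge0$ gives
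\begin{equation}\label{eq:first}
\sum_c f(u\mid P_c^1)\le M\beta_u,\qquad\text{where }\beta_u=\E f(u\mid R_q(V)).
\end{equation}

\emph{The second sweep.} Let $\pi_v$ be the $r$th largest of the values $f(v\mid P_c)$ at the moment this sweep reaches $v$. Then $f(v\mid P_c^2)\le\pi_v$ for every $c$. Let $D_c$ be the set of points for which this sweep chooses candidate $c$. Each $v\in D_c$ has marginal gain at least $\pi_v$ when it is added. For any $T\subseteq V$, Proposition~\ref{prop:chain} gives
\[
\sum_{v\in D_c}\bigl(\pi_v-f(v\mid T)\bigr)_+\le f(T\mid P_c^1)\le\sum_{u\in T}f(u\mid P_c^1).
\]
Every point belongs to exactly $r$ of the sets $D_c$. Summing over $c$ and using \eqref{eq:first},
\[
r\,\bigl(\pi(S)-L(S,T)\bigr)\le M\beta(T)\qquad\text{for all }S,T\subseteq V.
\]

Fix $S$, let $B=\E L(S,R_q(S))$, and average over a fresh sample $T=R_q(S)$. Since $R_q(V)\cap S$ is distributed as $R_q(S)$, we have $\beta(S)\le B$, and so $\E\beta(T)\le qB$. Therefore every candidate satisfies
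\[
L(S,P_c^2)\le\pi(S)\le\Bigl(1+\frac{qM}{r}\Bigr)B\le\frac{p}{p-q}\,B.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}
We have $M_{j+1}\le M_j-1$ and $M_m\ge1$. Hence exactly $M_j$ bins are open just before $C_j$ is closed. Since $M_j>n/(k_j+1)$, the smallest of them has at most $k_j$ points. The sets $C_j$ are disjoint, so the padding step is possible. There are at most $nM_1$ insertions, each using $O(M_1)$ queries.

Consider the moment when $C_j$ is closed. The points are partitioned among $M_j+j-1=\kappa_j+1$ bins, open or closed. Let $x_v$ be the marginal gain of $v$ at its most recent insertion. Points leave a bin only when the whole bin is deleted, so $x_v$ is the marginal gain of $v$ over its predecessors in its present bin.

The bin that becomes $C_j$ has been open from the start and has only grown. It was thus available at the most recent insertion of each $v$, and the greedy rule gives $f(v\mid C_j)\le x_v$. Points of $C_j$ have zero loss. Applying Proposition~\ref{prop:chain} with $P_0=\emptyset$ to each of the other $\kappa_j$ bins gives
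\[
L(S,C_j)-L(S,T)\le\sum_{v\in V\setminus C_j}\bigl(x_v-f(v\mid T)\bigr)_+\le\kappa_jf(T).
\]
Finally, $L(S,A_j)\le L(S,C_j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
Set $\lambda=\ln(1+2/\delta)$, $\tau=\delta/4$ and $M=\lfloor n/(k_1+1)\rfloor+m$. As $m\le n/k_1$, we have $M\le2/p$. The function $w$ is a probability density on $[0,1]$, with $w'=\lambda w$ and $w(0)=\lambda\delta/2$. For $v\in V$ and $X\subseteq V$, define
\[
z_v(X)=\tilde f(X\cup\{v\})-\tilde f(X-v)=\int_0^1w(t)\,\E f(v\mid R_t(X-v))\,dt.
\]
Then $f(v\mid X)\le z_v(X)\le1$, and $0\le\tilde f(X)\le|X|$.

\emph{Local search.} We seek a partition $X_1,\dots,X_M$ of $V$, with empty bins allowed, such that
\begin{equation}\label{eq:local}
z_v(X_c)\le z_v(X_a)+\tau\qquad\text{for all }a,c\text{ and all }v\in X_a.
\end{equation}
Moving $v$ from $X_a$ to $X_c$ changes $\sum_b\tilde f(X_b)$ by $z_v(X_c)-z_v(X_a)$, and this sum lies in $[0,n]$. Start from any partition. In each round, estimate every $z_v(X_c)$ to within $\tau/8$ by sampling $t$ with density $w$ and then $R_t(X_c-v)$. Make a move whose estimated gain exceeds $\tau/2$, or stop if there is none.

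If all estimates are accurate, each move gains more than $\tau/4$. The search then stops within $\lceil4n/\tau\rceil+1$ rounds, at a partition satisfying \eqref{eq:local}. We cap the search at this many rounds. By Hoeffding's inequality and a union bound, $O(\tau^{-2}\log(n/(\tau\eta)))$ fresh samples per estimate make all estimates accurate with probability at least $1-\eta$.

At most $\lfloor n/(k_1+1)\rfloor$ bins have more than $k_1$ points. The $m$ smallest bins can therefore be padded to a partition with the required sizes. It remains to show that \eqref{eq:local} makes every bin stratifying.

\emph{An inequality for one bin.} We claim that for all $X,T\subseteq V$,
\begin{equation}\label{eq:bin}
\sum_{v\in X}\bigl(z_v(X)-f(v\mid T)\bigr)_+\le w(0)f(T)+\lambda\sum_{u\in T}z_u(X).
\end{equation}
Let $\phi(t)=\E f(T\mid R_t(X))$. Differentiating in the inclusion probability of each point, and then applying Proposition~\ref{prop:chain} with $r=1$, gives
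\begin{align*}
-\phi'(t)&=\sum_{v\in X}\E\bigl[f(T\mid R_t(X-v))-f(T\mid R_t(X-v)\cup\{v\})\bigr]\\
&\ge\sum_{v\in X}\E\bigl(f(v\mid R_t(X-v))-f(v\mid T)\bigr)_+.
\end{align*}
By Jensen's inequality, the left side of \eqref{eq:bin} is at most $-\int_0^1w\phi'$. Integration by parts gives
\[
-\int_0^1w\phi'=w(0)f(T)-w(1)\phi(1)+\lambda\int_0^1w\phi.
\]
Now $\phi(1)\ge0$ and $\phi(t)\le\sum_{u\in T}\E f(u\mid R_t(X-u))$. This proves \eqref{eq:bin}.

\emph{Summing over the bins.} Put $\pi_v=\max_cz_v(X_c)$, so that $L(S,X_c)\le\pi(S)$ for every $c$. By \eqref{eq:local}, $z_v(X_a)\ge\pi_v-\tau$ for $v\in X_a$. Summing \eqref{eq:bin} over the $M$ bins yields
\[
\pi(S)-\tau|S|-L(S,T)\le Mw(0)f(T)+\lambda M\pi(T).
\]
Let $T$ be a rate-$q$ design for $S$. Then $\E f(T)\le q|S|$ and $\E\pi(T)\le q\,\pi(S)$, and the hypothesis on $q$ gives $\lambda Mq\le\epsilon/2\le1/2$. Hence
\[
\Bigl(1-\frac\epsilon2\Bigr)\pi(S)\le\E L(S,T)+\Bigl(\tau+\frac{\lambda Mq\,\delta}{2}\Bigr)|S|\le\E L(S,T)+\frac\delta2|S|.
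\]
Since $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$, we obtain $\pi(S)\le(1+\epsilon)\E L(S,T)+\delta|S|$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:tight} and~\ref{prop:fail}}

Given disjoint weighted clusters in $V$, let $f(A)$ be the total weight of the clusters that $A$ meets. If $A$ misses a cluster $S$ of size $s$ and weight $a$, then
\begin{equation}\label{eq:cluster}
L(S,A)=as,\qquad\E L(S,R_q(S))=as(1-q)^s.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $k+1$ clusters of size $s$ and weight $1$, with any leftover points in no cluster. Every set of size $k$ misses some cluster $S$. For (a), let $T$ be one uniformly random point of $S$ with probability $qs<1$, and let it be empty otherwise. Part (b) is \eqref{eq:cluster}. For (c), take one point of $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) Take $N$ clusters of weight $1$ and size $s=\lfloor\ln N/(4p)\rfloor\ge1$. They are missed independently, each with probability $(1-p)^s\ge e^{-2ps}\ge N^{-1/2}$. So some cluster is missed with probability at least $1-e^{-\sqrt N}$. By \eqref{eq:cluster}, its loss ratio is $(1-q)^{-s}\ge e^{qs}\ge e^{-1}N^{q/(4p)}$.

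(b) Take $k$ pairs of weight $1$ and one cluster $S$ of size $n-2k$ and weight $1/2$. The CSI of $A$ is the total weight of the clusters that meet both $A$ and its complement. One point from each pair gives value $k$ under either objective. A feasible set that meets $S$ has value at most $k-1/2$. Every maximizer therefore misses $S$, and \eqref{eq:cluster} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:np}}

\begin{proof}
We reduce from $3$-coloring. Given a graph $G$ on $N$ vertices, form its Cartesian product with a triangle. The vertices of the product are the pairs $(x,i)$ with $i\in\mathbb{Z}_3$. Two of them, $(x,i)$ and $(y,j)$, are adjacent if $x=y$ and $i\ne j$, or if $i=j$ and $xy$ is an edge of $G$. An independent set of size $N$ in the product is exactly a proper $3$-coloring of $G$.

Let $V$ be the vertex set of two disjoint copies of the product, and let $f(A)$ count the edges touched by $A$. Then $L(V,A)=0$ exactly when $A$ is a vertex cover. Put $k=4N+1$, so that $p>2/3$.

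Suppose that $G$ has a proper coloring $\chi$ with values in $\mathbb{Z}_3$. Then $(x,i)\mapsto\chi(x)+i$ properly colors both copies. The complement of a uniformly random color class is a rate-$2/3$ design for $V$ with zero loss. Any $A$ of size $k$ satisfying \eqref{eq:main} is thus a vertex cover. Its complement is an independent set of size $2N-1$. This set has $N$ vertices in one of the copies, and they give a $3$-coloring of $G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $V$ consist of the sets $\{i,j\}$ with $i,j\in[d]=\{1,\dots,d\}$, where $i=j$ is allowed. Consider a chain
\[
[d]=U_0\supset U_1\supset\dots\supset U_\ell=\emptyset,\qquad|U_t|=\lfloor|U_{t-1}|/2\rfloor,
\]
together with centers $c_1,\dots,c_\ell\in[d]$. Its \emph{halving cover} is the set
\[
\bigl\{\{i,c_t\}:1\le t\le\ell,\ i\in U_{t-1}\setminus U_t\bigr\}\subseteq V.
\]
Let $\mathcal H$ be the family of all halving covers. Since $\sum_t|U_{t-1}|\le2d$ and $\ell\le1+\log_2d$, we have $|\mathcal H|\le4^dd^{1+\log_2d}$. Let $f(A)$ be the fraction of members of $\mathcal H$ that meet $A$.

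\emph{The design.} The star $T_i=\{\{i,j\}:j\in[d]\}$ meets every halving cover, so $f(T_i)=f(V)=1$ and $L(V,T_i)=0$. Each point of $V$ lies in at most two stars. A uniformly random star is therefore a rate-$(2/d)$ design.

\emph{Every split has a cover on one side.} Color $A$ red and its complement blue, and start with $U=U'=[d]$. While both sets are nonempty, consider the ordered pairs $(i,j)\in U\times U'$.
\begin{itemize}
\item Suppose that $\{i,j\}$ is red for at least half of these pairs. Then some $j\in U'$ forms a red pair with at least $\lceil|U|/2\rceil$ indices $i\in U$. Remove exactly that many such indices from $U$, and record $j$ as the next red center.
\item Otherwise, some $i\in U$ forms a blue pair with at least $\lceil|U'|/2\rceil$ indices $j\in U'$. Remove exactly that many such indices from $U'$, and record $i$ as the next blue center.
\end{itemize}
Eventually one of the two sets becomes empty. Its successive values and the centers recorded for it define a halving cover $H$ whose points all have the same color.

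Let $X\in\{A,V\setminus A\}$ be the side disjoint from $H$. Every $v\in H$ has $f(v\mid X)\ge1/|\mathcal H|$. As $n\le d^2$,
\[
L(V,X)\ge\frac1{|\mathcal H|}\ge4^{-d}d^{-3-\log_2d}\,n.\qedhere
\]
\end{proof}

\end{document}
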